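# A short convergence proof for a class of derivative-free CG projection methods for monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Tian proved the global convergence of a class of derivative-free conjugate gradient (CG) projection methods for monotone Lipschitz equations with convex constraints. We give a short, self-contained proof. It assumes only that a solution exists and that the mapping is continuous and monotone on a closed convex set containing the feasible set and the trial points. The key observation is that, if the residuals stayed away from zero, one fixed trial step would pass the line search at every iteration. The squared distance to a solution would then drop by a fixed amount forever. The proof uses no series, no subsequence and no rejected step. If moreover the mapping is Lipschitz continuous, a local error bound holds and the method's parameter $r$ is zero, the same observation gives both $\mathcal O(1/\sqrt k)$ estimates of Sun and Tian, without strong monotonicity.

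**Keywords:** Monotone equations, derivative-free projection method, global convergence, Fejér monotonicity.

## 1 Introduction

We consider the constrained system of equations

$$F(x^*)=0,\qquad x^*\in\mathcal X, \tag{1}$$

where $\mathcal X\subseteq\mathcal D\subseteq\mathbb R^n$ are closed convex sets and $F:\mathcal D\to\mathbb R^n$ is continuous and monotone, that is,

$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \forall x,y\in\mathcal D. \tag{2}$$

The solution set $\mathcal X^*$ is assumed to be nonempty. The set $\mathcal D$ must contain the points at which the algorithm evaluates $F$; usually $\mathcal D=\mathbb R^n$.

Many derivative-free methods for (1) descend from the method of Solodov and Svaiter [2]. A line search finds a hyperplane separating the current iterate from $\mathcal X^*$, and the iterate is moved towards that hyperplane. Zhang and Zhou [3] combined this idea with spectral gradient directions, and Cheng [4] with CG directions. Sun and Tian [1] introduced a class of such methods whose direction contains a free vector, as does the three-term direction of Narushima, Yabe and Ford [5] for minimization. Their main result, [1, Theorem 3.1], is that the iterates converge to a solution when $F$ is monotone and Lipschitz continuous.

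Convergence without a Lipschitz condition is known for related methods [6, 7, 8], and Ou and Li [9] have given a unified analysis of derivative-free projection methods. The shortest arguments known to us are those of Jin, Wang and Deng [7, Lemma 4.2 and Theorem 4.1] and of Hamiss, Alshahrani and Syed [8, Lemma 9 and Theorem 1]. Like the proof in [1], they argue by contradiction in several stages. They sum a series, deduce that the step sizes tend to zero, and then analyze the last step rejected by the line search. This raises a question: *can convergence be read directly from the one-step inequality, with no asymptotic analysis of the line search?*

We show that it can, for the whole class in [1] and with $F$ merely continuous and monotone on $\mathcal D$. If the residuals are bounded away from zero, all trial points lie in one compact set. Uniform continuity then supplies a single trial step that works at every iteration, and this contradicts the one-step inequality at once.

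The ingredients are classical. The one-step inequality is that of Solodov and Svaiter [2], with a relaxation factor as in [1]. The principle that an algorithm cannot make uniform progress forever goes back to the analysis of descent methods; see Armijo [10] and Polak [11]. Step sizes were obtained from continuity alone for variational inequalities by D. Sun [12] and for operator splitting by Johnstone and Eckstein [13]. Our contribution is the shorter proof that results from arranging these ideas as above.

Section 2 recalls the method. Section 3 proves convergence and the rate estimates, Section 4 compares the argument with earlier ones, and Section 5 concludes.

## 2 The method

We write $F_k=F(x_k)$, with the convention $F_{-1}=F_0$. The Euclidean projection $P_{\mathcal X}$ onto $\mathcal X$ has the standard property

$$\|P_{\mathcal X}[x]-y\|\le\|x-y\|,\qquad \forall x\in\mathbb R^n,\ y\in\mathcal X. \tag{3}$$

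**Algorithm 2.1** (the DFCGPM of Sun and Tian [1])

**Step 0.** Fix $C,\sigma,\beta>0$, $r\ge0$, $\rho\in(0,1)$, $\gamma\in(0,2)$ and $x_0\in\mathcal X$. Put $k=0$.

**Step 1.** Stop if $F_k=0$.

**Step 2.** Put $d_0=-F_0$ and, for $k\ge1$,

$$d_k=-F_k+\lambda_k\big(\langle F_k,v_k\rangle d_{k-1}-\langle F_k,d_{k-1}\rangle v_k\big), \tag{4}$$

where $\lambda_k\in\mathbb R$ and $v_k\in\mathbb R^n$ are subject only to

$$|\lambda_k|\,\|d_{k-1}\|\,\|v_k\|\le C\|F_{k-1}\|^{-r}. \tag{5}$$

**Step 3.** Let $\alpha_k$ be the largest of the trial steps $t=\beta,\beta\rho,\beta\rho^2,\dots$ that passes the test

$$-\langle F(x_k+td_k),d_k\rangle\ge\sigma t\min\{1,\|F(x_k+td_k)\|\}\,\|d_k\|^2, \tag{6}$$

and put $z_k=x_k+\alpha_kd_k$.

**Step 4.** Stop if $F(z_k)=0$. Otherwise put

$$x_{k+1}=P_{\mathcal X}[x_k-\gamma\xi_kF(z_k)],\qquad \xi_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}, \tag{7}$$

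increase $k$ by one and return to Step 1.

**Remark 2.1** Formulas (4) and (5) are (12) and (13) of [1], written with $\lambda_k=\beta_k/\langle F_k,v_k\rangle$. Where [1] cancels $\langle F_k,v_k\rangle$ against the numerator of the CG parameter $\beta_k$, the number $\lambda_k$ is the reduced fraction. The stopping tests in [1] have a tolerance, but the convergence analysis there concerns infinite runs, as ours does.

**Assumption 2.1** The set $\mathcal X^*$ is nonempty, $F$ is continuous and monotone on $\mathcal D$, and $x_k+\beta d_k\in\mathcal D$ at every iteration.

The last condition only says that the first trial point can be evaluated. By convexity, $\mathcal D$ then contains $x_k+td_k$ for all $t\in[0,\beta]$.

**Remark 2.2** In [1] the hypotheses on $F$ are stated on $\mathcal X$, but they are applied at the points $z_k$. Assumption 2.1 covers both meaningful readings: $\mathcal D=\mathbb R^n$, and $\mathcal D=\mathcal X$ with feasible trial points.

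Monotonicity on $\mathcal X$ alone is not enough when trial points leave $\mathcal X$. Take $\mathcal X=\mathbb R\times\{0\}$ and $F(a,b)=(0,a)$, which is linear, is monotone on $\mathcal X$ and vanishes at the origin. With $x_0=(1,0)$ and $\lambda_k=0$, we get $d_k=(0,-1)$, $F(z_k)=(0,1)$ and $x_k=x_0$ for all $k$.

Two facts about the direction and the line search will be used. First, the bracket in (4) is orthogonal to $F_k$ and has norm at most $2\|F_k\|\|d_{k-1}\|\|v_k\|$. Together with (5), this gives

$$\langle F_k,d_k\rangle=-\|F_k\|^2,\qquad \|F_k\|\le\|d_k\|\le\big(1+2C\|F_{k-1}\|^{-r}\big)\|F_k\|. \tag{8}$$

Second, put

$$e_k(t)=\langle F(x_k+td_k)-F_k,d_k\rangle+\sigma t\|d_k\|^2 .$$

By (8), the left side of (6) equals $\|F_k\|^2-e_k(t)+\sigma t\|d_k\|^2$, while the right side is at most $\sigma t\|d_k\|^2$. Hence

$$e_k(t)\le\|F_k\|^2\quad\Longrightarrow\quad t\text{ passes the test (6)}. \tag{9}$$

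Since $F_k\neq0$ and $e_k(t)\to0$ as $t\downarrow0$, Step 3 is well defined.

## 3 Convergence analysis

Throughout this section the algorithm does not stop, so $F_k\ne0$ and $F(z_k)\ne0$ for all $k$. We begin with the one-step inequality, which is essentially that of [2].

**Lemma 3.1** Under Assumption 2.1, for every $x^*\in\mathcal X^*$ and every $k\ge0$,

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\gamma(2-\gamma)\left(\frac{\sigma\alpha_k^2\|F_k\|^2}{\max\{1,\|F(z_k)\|\}}\right)^2. \tag{10}$$

**Proof** Write $g=F(z_k)$ and $p=\langle g,x_k-z_k\rangle=-\alpha_k\langle g,d_k\rangle$. By (6) and $\|d_k\|\ge\|F_k\|$,

$$\frac{p}{\|g\|}\ge\frac{\sigma\alpha_k^2\|F_k\|^2}{\max\{1,\|g\|\}}>0 .$$

Monotonicity and $F(x^*)=0$ give $\langle g,z_k-x^*\rangle\ge0$, that is, $\langle g,x_k-x^*\rangle\ge p$. Since $\xi_k=p/\|g\|^2>0$, it follows from (3) and (7) that

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\gamma\xi_kp+\gamma^2\xi_k^2\|g\|^2=\|x_k-x^*\|^2-\gamma(2-\gamma)\frac{p^2}{\|g\|^2}. \qquad\square$$

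The main theorem follows directly.

**Theorem 3.1** Under Assumption 2.1, and for any $r\ge0$, every infinite sequence $\{x_k\}$ generated by Algorithm 2.1 converges to a solution of (1). In particular, $\|F_k\|\to0$.

**Proof** By (10) the iterates are bounded, so the closure of $\{x_k:k\ge0\}$ is a compact subset of $\mathcal X$. Let $\bar x$ minimize $\|F\|$ on this closure, and put $\delta=\|F(\bar x)\|$.

Suppose that $\delta>0$. Then $\|F_k\|$ is bounded above and is at least $\delta$, so $\{d_k\}$ is bounded by (8). All the points $x_k+td_k$, with $k\ge0$ and $0\le t\le\beta$, therefore lie in one compact subset of $\mathcal D$. On that set $F$ is uniformly continuous, and $\|F\|\le M$ for some $M\ge1$.

Consequently $e_k(t)\to0$ as $t\downarrow0$, *uniformly in $k$*. Choose a trial step $\tau=\beta\rho^m$ with $e_k(\tau)\le\delta^2$ for all $k$. By (9), $\tau$ passes the test at every iteration, so $\alpha_k\ge\tau$. By (10), the nonnegative number $\|x_k-x^*\|^2$ then decreases by at least $\gamma(2-\gamma)(\sigma\tau^2\delta^2/M)^2>0$ at every iteration, which is impossible.

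Thus $\delta=0$ and $\bar x\in\mathcal X^*$. The sequence $\|x_k-\bar x\|$ is nonincreasing by (10), and its infimum is $0$ because $\bar x$ lies in the closure of the iterates. Hence $x_k\to\bar x$. $\square$

This proves [1, Theorem 3.1]. It also shows that the algorithm with a positive tolerance stops after finitely many iterations.

We turn to the rate. As in [1], we take $r=0$ and add a Lipschitz condition and a local error bound. Below, $\bar x$ denotes the limit of the iterates.

**Assumption 3.1** The mapping $F$ is Lipschitz continuous on $\mathcal D$ with constant $L$, and there is $\eta>0$ such that $\|F(x)\|\ge\eta\operatorname{dist}(x,\mathcal X^*)$ for all $x\in\mathcal X$ near $\bar x$.

**Theorem 3.2** Let Assumptions 2.1 and 3.1 hold, and let $r=0$. Then there is $\omega>0$ such that both $u_k=\operatorname{dist}(x_k,\mathcal X^*)$ and $u_k=\|x_k-\bar x\|$ satisfy

$$u_k\le\frac1{\sqrt{\omega k+u_0^{-2}}},\qquad\forall k\ge0. \tag{11}$$

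**Proof** By (8), $e_k(t)\le(L+\sigma)(1+2C)^2\,t\,\|F_k\|^2$. So by (9), one sufficiently small trial step again passes the test at every iteration. The sequences $\{x_k\}$ and $\{d_k\}$ are bounded, and hence so is $\{F(z_k)\}$. Thus (10) yields a constant $c>0$ such that

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-c\|F_k\|^4,\qquad\forall k\ge0,\ x^*\in\mathcal X^*. \tag{12}$$

The error bound applies to all but finitely many $x_k$, and every $F_k$ is nonzero. After decreasing $\eta$, we may therefore assume that it applies to every $x_k$.

For $x^*\in\mathcal X^*$, (10) gives $\|\bar x-x^*\|\le\|x_k-x^*\|$, and so $\|x_k-\bar x\|\le2\|x_k-x^*\|$. Hence $\|x_k-\bar x\|\le2\operatorname{dist}(x_k,\mathcal X^*)$, and $\|F_k\|\ge\eta u_k/2$ for either choice of $u_k$.

In (12), take the infimum over $x^*$ for the first choice, and take $x^*=\bar x$ for the second. In both cases

$$u_{k+1}^2\le u_k^2-\omega u_k^4,\qquad \omega=c(\eta/2)^4 .$$

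Each $u_k$ is positive, since $\mathcal X^*$ is closed and $x_k\notin\mathcal X^*$. Dividing by $u_k^2u_{k+1}^2$ gives

$$u_{k+1}^{-2}-u_k^{-2}\ge\omega\,u_k^2/u_{k+1}^2\ge\omega,$$

and (11) follows by induction. $\square$

**Remark 3.1** Theorem 3.2 contains Theorems 3.2 and 3.3 of [1], and shows that the local strong monotonicity assumed in the latter is not needed. The inequality $\|x_k-\bar x\|\le2\operatorname{dist}(x_k,\mathcal X^*)$ is a standard property of Fejér monotone sequences [14]. The passage to reciprocals is also standard [15, Chapter 2].

## 4 Comparison with earlier proofs

The proofs in [1, 7, 8] and ours all use the properties of the direction and a one-step inequality like (10). After that point, the earlier proofs take the following steps.

1. They sum the one-step inequality to obtain $\alpha_k\|d_k\|\to0$. In [1], where $r>0$ is allowed, the directions are not yet known to be bounded. This step there requires a separate bound on $F(z_k)$, obtained from a case distinction and a second use of monotonicity.
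2. They assume that the residuals stay away from zero and deduce that $\alpha_k\to0$.
3. They infer that the step $\alpha_k/\rho$ was tried and rejected, and write down the failed test.
4. They derive a contradiction from the failed test. In [1] this is done through a Lipschitz estimate of $\alpha_k$. In [7, 8] it is done by extracting a convergent subsequence of $(x_k,d_k)$ and passing to the limit in both the failed test and the descent condition.
5. In [1, 7], they pass to a subsequence along which the residual tends to zero, in order to locate the limit.

The proof of Theorem 3.1 replaces steps 1–4 by one application of uniform continuity on a compact set. Because $\delta>0$ is assumed before anything is estimated, the bounds on $d_k$ and $F(z_k)$ are immediate for every $r\ge0$. Because we exhibit a step that passes the test, the bound $\alpha_k\ge\tau$ is just the definition of $\alpha_k$. Step 5 disappears because the point $\bar x$ chosen at the start is already the limit.

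## 5 Conclusion

Under Assumption 2.1, the convergence of the Sun–Tian methods follows from the one-step inequality and the fact that, away from the solution set, one trial step works at every iteration. No Lipschitz condition is needed. For $r=0$, under a Lipschitz condition and a local error bound, the same reasoning gives the $\mathcal O(1/\sqrt k)$ rate both for the distance to the solution set and for the iterates.
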